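# Near-Optimal Completion of Every Kernel Matrix by the Maximum von Neumann Entropy Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Farnia proposed filling in a partially observed kernel matrix by maximizing its von Neumann entropy (VNE). Their game-theoretic justification does not say how close the completion is to the true kernel. We answer this question for uniformly sampled entries, with no assumption on rank, incoherence or eigengaps. Suppose each entry of an $n\times n$ normalized kernel matrix $K$ is observed with probability $p$. We prove that VNE maximization with a quadratic tolerance recovers $K/n$ with operator-norm error $\widetilde O(1/(np))$. This is minimax optimal up to logarithms. It improves quadratically on the rate $1/\sqrt{np}$ known for this sampling model, and it matches the Nyström method, which needs entire columns. The theorem also covers noise and gives faster rates for kernels with few degrees of freedom. We deduce that the exactly constrained completion of Wu and Farnia has near-minimax regret under the quantum log loss. Finally, we show that the choice of entropy matters: maximizing the order-2 Rényi entropy can leave an error of order $1/\sqrt{np}$.

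## 1 Introduction

The von Neumann entropy of a positive semidefinite (PSD) matrix $\rho$ with unit trace is
$$S(\rho)=-\mathrm{Tr}(\rho\log\rho).$$
A kernel matrix $K$ with unit diagonal defines such a density matrix, $\rho=K/n$. Its leading eigenvectors are the input to kernel PCA and spectral clustering, and $\exp S(\rho)$ is the Vendi score of the data [2, 3].

Often only some entries of $K$ are available. Wu and Farnia [1] proposed selecting the density matrix of largest VNE among those that agree with these entries. They interpreted this *Max-VNE principle* as an equilibrium of a log-loss game, and they found that the completed kernels cluster image data well. Their minimax theorem holds however informative or uninformative the observations are. It therefore leaves open the statistical question: how many entries does Max-VNE need in order to recover the kernel, and could another method use substantially fewer?

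Two benchmarks frame this question. To approximate $\rho$ within $\varepsilon$ in operator norm, the known guarantees for scattered random entries require about $n/\varepsilon^2$ of them. The Nyström method needs only about $n/\varepsilon$ entries, but they must form complete columns, which are not available when entries are missing at random. Low-rank completion theory does not close this gap, because a general kernel matrix has full rank and no eigengap.

We show that Max-VNE closes it. When the observed entries are fitted with a quadratic tolerance, the maximum-entropy solution $\widehat\rho$ satisfies
$$\|\widehat\rho-\rho\|\le C\,\frac{\log^4 n}{np}$$
with high probability, for every normalized kernel matrix. Thus $\widetilde O(n/\varepsilon)$ scattered entries suffice. More precisely, the number of entries needed per row is governed by the same quantity that governs the number of uniformly sampled Nyström columns. We prove matching lower bounds up to logarithmic factors, with and without noise.

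We then derive guarantees for spectral methods, for the Vendi score and for the log loss. The entropy and log-loss bounds also hold for the exactly constrained program of [1], which has no tuning parameter. Whether that program attains the operator-norm rate remains open, as do the sharp logarithmic factors.

## 2 Related Work

The maximum entropy principle is due to Jaynes [4], and its minimax interpretation was developed by Grünwald and Dawid [5]. Wu and Farnia [1] carried this interpretation over to kernel-induced density matrices. Earlier, Tsuda, Rätsch and Warmuth [6] used the von Neumann divergence to learn kernel matrices online. Least squares with a VNE penalty, the form of estimator analyzed here, was studied by Koltchinskii [7], who proved oracle inequalities in $L_2$ and Kullback–Leibler distances.

Entrywise sampling of kernel matrices goes back to Achlioptas, McSherry and Schölkopf [8]. Their rescaled sample has error of order $1/\sqrt{np}$. Bhattacharjee et al. [9] showed that $n/\varepsilon^2$ entries are necessary if the output must be sparse, and also for arbitrary outputs if the input need not be PSD. For column sampling, the rate $\widetilde O(n/\varepsilon)$ follows from analyses based on ridge leverage scores [10–12]. Completion results that allow full rank, through the max-norm [13] or nonconvex factorization [14], bound the Frobenius error. That error is of order at least $1/\sqrt{np}$ in the worst case (Appendix A.5), so such bounds cannot give our rate. We know of no earlier operator-norm guarantee of order $\widetilde O(1/(np))$ for arbitrary kernels under independent entry sampling.

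For exactly low-rank incoherent matrices, the sample complexity of exact completion is now known [15–17]. Chen et al. [18] proved operator-norm bounds under noise, with a sample size that is quadratic in the rank and depends on the condition number. Like them, we analyze a convex program by constructing an approximate stationary point.

Our moment calculation descends from Candès and Tao [15] and is closest to that of Hariri [16], who combines cumulants with a trace bound for cycles to control a linear Neumann series. Lemma 1 below is a version of his Lemma A.1 and is related to the graph-sum bounds of Mingo and Speicher [19]. Tree expansions of nonlinear iterations also appear in the study of message passing [20]. The new ingredients here are a bound for arbitrarily branched products of the sampling mask (Lemma 2) and an expansion of the entropy maximizer into such products that needs no eigengap (Lemma 3).

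## 3 Preliminaries

### 3.1 Density Matrices and Matrix Entropies

Let $\mathcal D_n$ be the set of real symmetric PSD $n\times n$ matrices with unit trace, where $n\ge3$. The quantum relative entropy and the order-2 Rényi entropy are
$$D(\rho\Vert\sigma)=\mathrm{Tr}\,\rho(\log\rho-\log\sigma),\qquad S_2(\rho)=-\log\mathrm{Tr}(\rho^2).$$
In the game of [1], the action $\sigma$ incurs the log loss $-\mathrm{Tr}(\rho\log\sigma)=S(\rho)+D(\rho\Vert\sigma)$. Hence $D(\rho\Vert\sigma)$ is its regret.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\circ$ for the entrywise product. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.2 Kernel-Induced Density Matrices and Degrees of Freedom

A *normalized kernel matrix* is a PSD matrix $K$ with $K_{ii}=1$ for all $i$. We associate to it $\rho=K/n$. For any $\rho\in\mathcal D_n$ and $\tau\in(0,1]$, define
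$$d(\tau)=n\max_i\big[\rho(\rho+\tau I)^{-1}\big]_{ii}.$$
This is the maximal marginal degrees of freedom of Bach [10]. The Nyström method reaches operator-norm error $O(\tau)$ from $\widetilde O(d(\tau))$ uniformly sampled columns [10–12].

We always have $d(\tau)\ge \mathrm{Tr}\,\rho(\rho+\tau I)^{-1}\ge1/2$. Since $\rho(\rho+\tau I)^{-1}\preceq\rho/\tau$, every normalized kernel satisfies
$$d(\tau)\le 1/\tau. \tag{1}$$

### 3.3 Observation Model

Fix $\rho\in\mathcal D_n$ and put $K=n\rho$. For $i\le j$, let $\delta_{ij}=\delta_{ji}$ be independent Bernoulli($p$) variables, and let $\Omega=\{(i,j):\delta_{ij}=1\}$. We observe
$$Y_{ij}=K_{ij}+\eta\,\xi_{ij},\qquad (i,j)\in\Omega,$$
where $\eta\ge0$ is the noise level. The variables $\xi_{ij}=\xi_{ji}$ are i.i.d. for $i\le j$ and independent of $\Omega$. Their law is symmetric about zero and satisfies $\mathbb E|\xi_{ij}|^s\le s!$ for integers $s\ge2$. Standard Gaussian noise is an example. The map $P_\Omega$ sets all entries outside $\Omega$ to zero.

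## 4 Recovery by the Maximum von Neumann Entropy Principle

### 4.1 Max-VNE with a Tolerance

**Definition 1 (Max-VNE completion at resolution $\tau$).** For $\tau\in(0,1]$, let
$$\widehat\rho_\tau=\arg\max_{\sigma\in\mathcal D_n}\Big\{S(\sigma)-\frac1{2p\tau}\big\|P_\Omega(\sigma-Y/n)\big\|_F^2\Big\}. \tag{2}$$

This is the Lagrangian form of the Max-VNE principle. Indeed, $\widehat\rho_\tau$ maximizes $S$ over the ambiguity set
$$\Gamma_\zeta=\{\sigma\in\mathcal D_n:\|P_\Omega(\sigma-Y/n)\|_F\le\zeta\}$$
when $\zeta$ is its own residual.

The objective in (2) is strictly concave. Its maximizer is positive definite, because at a singular matrix $S$ has infinite slope in the direction of $I/n$. Consequently, for some real $\nu$,
$$\log\widehat\rho_\tau+\frac1{p\tau}P_\Omega(\widehat\rho_\tau-Y/n)=\nu I. \tag{3}$$

### 4.2 Recovery in Operator Norm

**Theorem 1 (Spectral recovery).** *There is an absolute constant $C_0$ with the following property. Let $\rho\in\mathcal D_n$, $\tau\in(0,1]$ and $L=\log(n/\tau)$. Suppose that*
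$$np\ \ge\ C_0\Big(d(\tau)L^3+\frac{\eta^2L}{\tau^2}\Big). \tag{4}$$
*Then, with probability at least $1-n^{-10}$,*
$$\|\widehat\rho_\tau-\rho\|\le6\tau L\qquad\text{and}\qquad\widehat\rho_\tau\succeq\frac{\tau}{100n}I.$$

*Proof.* See Appendices A.1–A.4. ∎

The difficulty is that the error $\widehat\rho_\tau-\rho$ depends on the same mask $\Omega$ that measures it. We rewrite (3) as a fixed-point equation for the sampling fluctuation of this error. The nonlinearity in that equation is an analytic version of eigenvalue soft-thresholding, so it can be expanded even when $\rho$ has many eigenvalues near the threshold. The terms of the expansion are indexed by trees. A count of independent cycles shows that they decay geometrically with the size of the tree.

By (1), a single choice of $\tau$ works for all normalized kernels.

**Corollary 1 (Every normalized kernel).** *Let $K$ be a normalized kernel matrix, and let*
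$$\tau=\min\Big\{1,\ C_1\Big(\frac{\log^3n}{np}+\eta\sqrt{\frac{\log n}{np}}\Big)\Big\}$$
*for a sufficiently large absolute constant $C_1$. With probability at least $1-n^{-10}$,*
$$\|\widehat\rho_\tau-\rho\|\le C\Big(\frac{\log^4n}{np}+\frac{\eta\log^{3/2}n}{\sqrt{np}}\Big).$$

*Proof.* If $\tau=1$, use $\|\widehat\rho_\tau-\rho\|\le1$. Otherwise $\tau\ge1/n$ gives $L\le2\log n$, and (1) implies (4). ∎

Theorem 1 gives more when the spectrum decays. Suppose that $\eta=0$, that the eigenvectors of $\rho$ have entries $O(n^{-1/2})$, and that $\lambda_j(\rho)=O(j^{-\alpha})$ for a fixed $\alpha>1$. Then $d(\tau)=O(\tau^{-1/\alpha})$, and a suitable $\tau$ gives error $\widetilde O((np)^{-\alpha})$.

### 4.3 Minimax Optimality

The next theorem shows that both Corollary 1 and condition (4) are sharp up to logarithms.

**Theorem 2 (Lower bounds).** *Let $n\ge8$, $p\le1/2$ and $\eta\ge0$, with standard Gaussian $\xi_{ij}$. Let $\widetilde\rho$ be any estimator.*

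1. *For some normalized kernel of rank at most two,*
$$\mathbb E\|\widetilde\rho-\rho\|\ge c\min\Big\{1,\frac1{np}+\frac\eta{\sqrt{np}}\Big\}.$$
2. *Let $4\le\Delta\le\min\{n/2,1/\tau\}$. If $\mathbb E\|\widetilde\rho-\rho\|\le\tau/50$ for every normalized kernel with $d(\tau)\le\Delta$, then $np\ge\max\{\Delta/2,\ \eta^2/\tau^2\}$.*
3. *Let $r\ge2$. The supremum of $\mathbb E\|\widetilde\rho-\rho\|_1$ over normalized kernels of rank at most $r$ is at least $c\min\{1,r/(np)\}$. The same holds for $\mathbb E\,D(\rho\Vert\widetilde\rho)$ if $\widetilde\rho$ takes values in $\mathcal D_n$.*

*Proof.* See Appendix A.5. ∎

### 4.4 Beyond von Neumann Entropy: The Quadratic Case

The framework of [1] also covers $S_2$. For completion, however, the two entropies behave differently.

**Proposition 1 (Rényi-2 maximization is suboptimal).** *Let $n$ be sufficiently large, $\eta=0$ and $(\log n)/n\le p\le1/2$. There is a normalized kernel for which the following holds with probability at least $1-1/n$. For every $\zeta\ge0$, the maximizer $\rho_2$ of $S_2$ over $\Gamma_\zeta$ satisfies*
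$$\|\rho_2-\rho\|\ge c/\sqrt{np}.$$

*Proof.* See Appendix A.6. ∎

The proposition concerns the convex program. The experiments in [1] add a rank constraint, which it does not address.

## 5 Applications to Machine Learning

### 5.1 Spectral Methods on the Completed Kernel

Put $\varepsilon=6\tau L$. On the event of Theorem 1, every eigenvalue of $\rho$ is recovered within $\varepsilon$. By the Davis–Kahan theorem, the projector onto the top $k$ eigenvectors is recovered within $C\varepsilon/(\lambda_k-\lambda_{k+1})$. Without noise, an eigengap $\gamma$ can therefore be resolved from $\widetilde O(1/\gamma)$ entries per row, compared with about $1/\gamma^2$ in the guarantee for the rescaled sample.

For every ridge parameter $\lambda\ge2\varepsilon$ we also have
$$\tfrac12(\rho+\lambda I)\preceq\widehat\rho_\tau+\lambda I\preceq\tfrac32(\rho+\lambda I).$$
This is the form of approximation used to analyze kernel ridge regression [12].

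### 5.2 Entropy, Log Loss and Exactly Constrained Completion

Define
$$\mu(\tau)=\sum_i\min\{\lambda_i(\rho),\tau\}.$$
Then $\tau\le\mu(\tau)\le2\tau d(\tau)$, and $\mu(\tau)\le r\tau+\sum_{i>r}\lambda_i(\rho)$ for every $r$.

For a symmetric set $\Omega'\supseteq\Omega$ of exactly observed entries, the completion of [1] is
$$\rho^\star=\arg\max\{S(\sigma):\sigma\in\mathcal D_n,\ P_{\Omega'}\sigma=P_{\Omega'}\rho\}.$$
The set $\Omega'$ may contain the diagonal and any further entries, even ones chosen adversarially.

**Theorem 3 (Entropy and log loss).** *Under the hypotheses and on the event of Theorem 1:*

1. *$\|\widehat\rho_\tau-\rho\|_1\le12L\mu(\tau)$ and $|S(\widehat\rho_\tau)-S(\rho)|\le12L^2\mu(\tau)$.*
2. *$D(\rho\Vert\widehat\rho_\tau)\le36L^2\mu(\tau)$.*
3. *If $\eta=0$, then for every such $\Omega'$,*
$$D(\rho\Vert\rho^\star)\le S(\rho^\star)-S(\rho)\le36L^2\mu(\tau).$$

*Proof.* See Appendix A.7. ∎

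Take $\eta=0$ and $\tau$ as in Corollary 1. For every normalized kernel, with probability at least $1-n^{-10}$,
$$D(\rho\Vert\rho^\star)\le S(\rho^\star)-S(\rho)\le C\log^2n\,\min_{r\ge1}\Big\{\frac{r\log^3n}{np}+\sum_{i>r}\lambda_i(\rho)\Big\}.$$
(If $\tau=1$, this follows from $S(\rho^\star)\le\log n$.) By Theorem 2(3), the program of [1] thus has minimax-optimal regret, up to logarithms, simultaneously for all ranks $r\ge2$. The same bound limits how much it overestimates the logarithm of the Vendi score.

## Appendix A: Proofs

In A.1–A.4 we assume (4) with $C_0$ large. Since $n\ge np\ge C_0/2$, both $n$ and $L$ exceed any required absolute constant. Set
$$A=\rho/\tau,\qquad \ell=\frac{2d(\tau)}n,\qquad\theta=\frac\ell p,\qquad W_{ij}=\frac{\delta_{ij}}p-1.$$
Then $1/n\le\ell\le\theta\le2/(C_0L^3)$.

### A.1 Flat Matrices and Closed Walks

Call a deterministic matrix $F\in\mathbb C^{n\times n}$ *flat* if $F=U^\top V$, where $U,V\in\mathbb C^{n\times n}$ have operator norm at most one and all their columns have squared norm at most $\ell$. A flat matrix has norm at most one, and its adjoint is flat. We use two kinds of flat matrices.

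**Functions of $A$.** If $|\varphi(\lambda)|\le\min\{\lambda,1\}$ on the spectrum of $A$, then $\varphi(A)$ is flat. Take $U=|\varphi|^{1/2}(A)$ and $V=(\varphi/|\varphi|^{1/2})(A)$, with $0/0=0$. Their squared column norms are
$$[\,|\varphi|(A)\,]_{ii}\le2[A(A+I)^{-1}]_{ii}\le\ell.$$

**A sign matrix for the noise.** Choose a power of two $r\in(n\ell/2,n\ell]$, and let $H_r$ be the symmetric Sylvester–Hadamard matrix of order $r$. Split $[n]$ into $r$ classes of size at most $2n/r$, with membership matrix $P\in\{0,1\}^{r\times n}$. Then $H=P^\top H_rP$ is a symmetric sign matrix.

The matrix $F_*=\frac{\sqrt r}{2n}H$ is flat. To see this, take $U=\sqrt{r/(2n)}\,P$ and $V=r^{-1/2}H_rU$, and pad both with zero rows. Put $W'_{ij}=\delta_{ij}\xi_{ij}H_{ij}/p$. The rescaled noise is
$$Z:=\frac{\eta}{np\tau}P_\Omega(\xi)=\gamma\,W'\circ F_*,\qquad\gamma=\frac{2\eta}{\tau\sqrt r},\qquad\gamma^2\theta\le\frac{8\eta^2}{\tau^2np}. \tag{5}$$

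Because the law of $\xi_{ij}$ is symmetric, the pairs $(W_{ij},W'_{ij})$, $i\le j$, are i.i.d. Both coordinates have mean zero. For $s\ge2$, both have $s$-th absolute moment at most $s!\,p^{1-s}$.

**Lemma 1.** *Let $w_0,w_1,\dots,w_h=w_0$, with $h\ge1$, be a closed walk that visits every element of a set $\mathcal V$ of size $v$. If $F^{(1)},\dots,F^{(h)}$ are flat, then*
$$\Big|\sum_{i:\mathcal V\to[n]}\ \prod_{t=1}^hF^{(t)}_{i(w_{t-1}),\,i(w_t)}\Big|\le n\,\ell^{\,h-v}.$$

*Proof.* We use the matrix-unit argument of [16, Lemma A.1]. Let $u^{(t)}_j,v^{(t)}_j$ be the columns of the factors of $F^{(t)}$. Put $x_t(j)=v^{(t)}_j(u^{(t+1)}_j)^\top$, with superscripts read cyclically. The sum in the lemma equals $\mathrm{Tr}\,X$, where
$$X=\sum_{i:\mathcal V\to[n]}x_1(i(w_1))\cdots x_h(i(w_h)).$$
Flatness gives
$$\|x_t(j)\|\le\ell,\quad\Big\|\sum_jx_t(j)\Big\|\le1,\quad\sum_jx_t(j)x_t(j)^*\preceq\ell I,\quad\sum_jx_t(j)^*x_t(j)\preceq\ell I.$$

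Attach a tensor factor $\mathbb C^n$, with matrix units $E_{ab}$, to each vertex. For $t=1,\dots,h$, define $X_t=\sum_jx_t(j)\otimes E^{(t,j)}$, where $E^{(t,j)}$ acts on the factor of $w_t$ as follows.

| Visit to $w_t$ among the times $1,\dots,h$ | $E^{(t,j)}$ | Bound on $\Vert X_t\Vert$ |
|---|---|---|
| only visit | $E_{11}$ | $1$ |
| first of several | $E_{1j}$ | $\sqrt\ell$ |
| intermediate | $E_{jj}$ | $\ell$ |
| last of several | $E_{j1}$ | $\sqrt\ell$ |

The matrix units force all visits to a vertex to use the same index. Hence $X_1\cdots X_h=X\otimes E_{11}^{\otimes v}$. A vertex visited $k$ times contributes $\ell^{k-1}$ to the product of the norm bounds. Therefore $\|X\|\le\ell^{h-v}$, and $|\mathrm{Tr}\,X|\le n\|X\|$ finishes the proof. ∎

### A.2 Branched Products of the Sampling Mask

A *word* of arity $k\ge0$ is a multilinear map
$$\mathsf w(X_1,\dots,X_k)=a\,F_0X_1F_1\cdots X_kF_k,$$
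in which each $F_j$ is designated either as the identity or as a flat matrix. If all are identities, the word is *bare* and $a=\ell$. Otherwise $a=1$.

*Tree terms* are defined recursively. Let $T_1,\dots,T_k$ be tree terms, with $k\ge0$, and let $\mathsf w$ be a word of arity $k$. Then
$$W\circ\mathsf w(T_1,\dots,T_k)\qquad\text{and}\qquad W'\circ\mathsf w(T_1,\dots,T_k)$$
are tree terms. A tree term thus corresponds to a rooted plane tree with a word and a mask at each node. Its *size* is the number of nodes. The adjoint of a tree term is a tree term of the same size.

**Lemma 2.** *Let $T$ be a tree term of size $m$, let $q\ge1$ be an integer, and put $M=2qm$. If $6\theta M\le1$, then*
$$\mathbb E\,\mathrm{Tr}(TT^*)^q\le n^2(24\,\theta M)^{M/2}.$$

*Proof.* **Step 1: the diagram.** Represent each deterministic factor $F_j$ by an edge. Expanding the matrix products represents an entry of a tree term by a path: the edge $F_0$, the path of $T_1$, the edge $F_1$, and so on. The mask at the root is a *chord* joining the two ends of this path.

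The trace joins $2q$ such paths into one cycle, which carries $M$ chords, one for each node. Let $M_0$ be the number of nodes with a bare word. The trace equals $\ell^{M_0}$ times a sum over all assignments of indices to the points of the cycle. Each summand is the product of the matrix entries on the edges and chords.

The *face* of a node is the closed walk formed by its own chord, the chords of its children, and the edges of its own word. Every edge of the cycle lies in exactly one face, and it appears there once.

**Step 2: cumulants.** By the moment–cumulant formula, the expected product of the chord variables is a sum over partitions $\pi$ of the $M$ chords. A block $J$ contributes the joint cumulant of its variables. This cumulant vanishes if $|J|=1$. By independence, it also vanishes unless all chords in $J$ carry the same unordered pair of indices. In the remaining case it is a number $\kappa_J$ that does not depend on that pair.

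By Hölder's inequality, a joint moment of $s$ mask variables at one pair is at most $s!\,p^{1-s}$ in modulus. We also use the Lah identity
$$\sum_{\substack{\pi\text{ a partition of }[s]\\|\pi|=b}}\ \prod_{J\in\pi}|J|!=\frac{s!}{b!}\binom{s-1}{b-1}. \tag{6}$$
Writing a cumulant in terms of moments then gives, for $|J|=s$,
$$|\kappa_J|\le\sum_{b=1}^s(b-1)!\,\frac{s!}{b!}\binom{s-1}{b-1}p^{\,b-s}\le s!\,(2/p)^{s-1}. \tag{7}$$

Fix a partition with $b$ blocks and no singletons. Compare each chord with the first chord of its block using
$$\mathbf 1[\{i,j\}=\{k,l\}]=\mathbf 1[i=k,\,j=l]+\mathbf 1[i=l,\,j=k]-\mathbf 1[i=j=k=l].$$
This produces $3^{M-b}$ signed terms. Each term identifies certain points of the cycle and imposes no other restriction on the indices.

**Step 3: counting cycles.** Fix one such term, and also identify the two ends of every identity edge. Let $v$ be the number of resulting vertices and $h$ the number of flat edges. The flat edges form a closed walk through all the vertices. By Lemma 1, the index sum is at most $n\ell^{h-v}$ in modulus. This also holds when $h=0$, since then $v=1$ and the sum is $n$.

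All chords in a block now have the same endpoints. Form a multigraph from the $h$ flat edges and one further edge for each block. It is connected, so its cycle space over $\mathbb F_2$ has dimension $h+b-v+1$.

Each face maps to a closed walk in this multigraph, and hence to an element of the cycle space. The face of a node whose word is not bare contains a flat edge that occurs once in that face and in no other face. These $M-M_0$ elements are therefore linearly independent, and
$$M-M_0\le h+b-v+1.$$
Since $1/n\le\ell\le1$, it follows that
$$\ell^{M_0}\cdot n\ell^{h-v}\le n\ell^{M-b-1}\le n^2\ell^{M-b}.$$

**Step 4: summation.** A partition without singletons has $b\le M/2$. Combining the last bound with (6) and (7),
$$\mathbb E\,\mathrm{Tr}(TT^*)^q\le n^2\sum_{b\le M/2}\frac{M!}{b!}\binom{M-1}{b-1}(6\theta)^{M-b}\le n^2\,2^M(6\theta M)^{M/2},$$
where we used $M!/b!\le M^{M-b}$ and $6\theta M\le1$. ∎

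### A.3 Expansion of the Entropic Threshold

Put
$$\beta_-=e^{-2}/n,\qquad\beta_+=45L\ell,$$
so that $\beta_-<\beta_+\le1/15$. For $\beta\in[\beta_-,\beta_+]$, define $g=g_\beta:\mathbb R\to(0,\infty)$ by
$$g(y)+\log\big(g(y)/\beta\big)=y. \tag{8}$$
Then $g'=g/(1+g)$, $g(y)\le\beta e^y$ and $g(y)\le\max\{\beta,y\}$. Also $g(-1)=\beta e^{-1-g(-1)}\ge e^{-2}\beta$. Hence, for $y\in[-1,2/\tau]$,
$$e^{-2}\beta\le g(y)\le2/\tau,\qquad-2\le\log\big(g(y)/\beta\big)\le4L. \tag{9}$$

A *mixture* of words, or of tree terms, is an integral of them against a deterministic complex measure. Its *mass* is the total variation of that measure.

**Lemma 3.** *There is $\Lambda=CL$ such that the following holds for every $\beta\in[\beta_-,\beta_+]$. There are a real function $f$ and maps $\Psi_k$, $k\ge0$, such that:*

1. *$|f-g|\le e^{-n/\tau}$ on $(-\infty,2/\tau]$.*
2. *$\Psi_k$ is a mixture of words of arity $k$ with mass at most $\Lambda3^k$.*
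3. *For every real symmetric $N$ with $\|N\|<1/3$,*
$$A-f(A+N)=\sum_{k\ge0}\Psi_k(N,\dots,N).$$

*Proof.* Let $y_0=3n/\tau$ and $f(y)=g(y)-g(y-y_0)$. Item 1 follows from $g(y)\le e^y$. Since $g'$ is increasing with values in $(0,1)$, we also have $0\le f'\le1$.

**Fourier decay.** Substituting $x=g(y)$ gives $g''(y)\,dy=(1+x)^{-2}dx$, so
$$\int g''(y)e^{-ity}\,dy=\beta^{it}\int_0^\infty\frac{e^{-itx}x^{-it}}{(1+x)^2}\,dx.$$
For $t>0$, the numerator has modulus at most one in the fourth quadrant. We may therefore rotate the contour to $x=-is$, $s>0$. On this ray, $|x^{-it}|=e^{-\pi t/2}$ and $|1+x|^2=1+s^2$. Using conjugation for $t<0$, we find that the transform has modulus at most $\frac\pi2e^{-\pi|t|/2}$.

Since $f'=g''*\mathbf 1_{[0,y_0]}$, Fourier inversion gives $f'(y)=\int e^{ity}w(t)\,dt$ with
$$|w(t)|\le e^{-\pi|t|/2}\min\{y_0,1/|t|\},\qquad\int e^{4|t|/3}|w(t)|\,dt\le CL. \tag{10}$$

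**Derivatives at zero.** Equation (8) says $ge^g=\beta e^y$. The Lambert series
$$g(y)=\sum_{j\ge1}\frac{(-j)^{j-1}}{j!}(\beta e^y)^j$$
extends $g$ analytically to a neighborhood of $\{\mathrm{Re}\,y\le1\}$. On that half-plane, $|g|\le\sum_{j\ge1}(e^2\beta)^j\le15\beta$. Cauchy's estimate on the unit disc gives
$$|f^{(k)}(0)|/k!\le30\beta\le CL\ell\qquad(k\ge0). \tag{11}$$

**The term $k=0$.** Write $\Psi_0=A-f(A)=\varphi(A)-f(0)I$, where $\varphi(\lambda)=\lambda-f(\lambda)+f(0)$. On $[0,1/\tau]$ we have $0\le\varphi(\lambda)\le\lambda$. By (8), (9), (11) and item 1, we also have $\varphi(\lambda)\le6L$ there. Thus $\varphi(A)/(6L)$ is flat. By (11), $f(0)I$ is a multiple of the bare word $\ell I$ with coefficient at most $CL$.

**The terms $k\ge1$.** We have
$$f(A+N)-f(A)=\int w(t)\,\frac{e^{it(A+N)}-e^{itA}}{it}\,dt.$$
The Dyson series for the exponential gives item 3 with
$$\Psi_k(X_1,\dots,X_k)=-\int w(t)(it)^{k-1}\int_{\Sigma_k}e^{its_0A}X_1e^{its_1A}\cdots X_ke^{its_kA}\,ds\,dt.$$
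Here $\Sigma_k=\{s\in[0,1]^{k+1}:\sum_js_j=1\}$ has volume $1/k!$. The interchange of sum and integral is justified by (10).

For $\lambda\ge0$, we have $|e^{its\lambda}-1|\le(2+|t|s)\min\{\lambda,1\}$. Hence
$$e^{its_jA}=I+(2+|t|s_j)F_j$$
with $F_j$ flat. Expand the product of these $k+1$ factors. The resulting coefficients sum to
$$\prod_j(3+|t|s_j)\le3^{k+1}e^{|t|/3}.$$
Since $|t|^{k-1}/k!\le e^{|t|}$, (10) shows that the terms containing a flat factor have total mass at most $CL3^k$. The term containing only identities integrates to $-\frac{f^{(k)}(0)}{k!}X_1\cdots X_k$. By (11), it is a multiple of the bare word with coefficient at most $CL$. ∎

### A.4 Proof of Theorem 1

Put $\widehat B=\widehat\rho_\tau/\tau$. Equation (3) says that, for some random $\widehat\beta>0$,
$$\log(\widehat B/\widehat\beta)+p^{-1}P_\Omega(\widehat B-A)-Z=0,\qquad\mathrm{Tr}\,\widehat B=\mathrm{Tr}\,A=1/\tau. \tag{12}$$
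For each fixed $\beta$, we construct an approximate solution of the first equation. We then compare $\widehat B$ with one of these approximate solutions.

**Step 1: a truncated series.** Fix $\beta\in[\beta_-,\beta_+]$ and put $m_0=\lceil10L\rceil$. We solve $N=W\circ(A-f(A+N))+Z$ order by order. Define
$$Q_0=\Psi_0,\qquad Q_j=\sum_{k=1}^j\ \sum_{\substack{m_1+\dots+m_k=j\\m_i\ge1}}\Psi_k(N_{m_1},\dots,N_{m_k})\quad(j\ge1),$$
$$N_1=W\circ Q_0+Z,\qquad N_m=W\circ Q_{m-1}\quad(2\le m\le m_0),\qquad N_m=0\quad(m>m_0).$$
The matrix $Q_j$ is the coefficient of $z^j$ in $A-f(A+\sum_{m\le j}z^mN_m)$ for small real $z$. By induction, all these matrices are real and symmetric.

By Lemma 3 and (5), $N_m$ is a mixture of tree terms of size $m$. Put $\Lambda_*=\Lambda+\gamma$. A node with $k$ children contributes mass at most $\Lambda_*3^k$. There are at most $4^m$ plane trees with $m$ nodes, and in each the numbers of children sum to $m-1$. Hence $N_m$ has mass at most $(12\Lambda_*)^m$.

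For $m\le m_0$, take $q=\lceil m_0/m\rceil$. Then $M=2qm$ lies between $20L$ and $44L$. By (4) and (5),
$$\Lambda_*^2\theta M\le C\big(L^3\theta+L\gamma^2\theta\big)\le C/C_0.$$
Apply Lemma 2, the triangle inequality for the norm $X\mapsto(\mathbb E\,\mathrm{Tr}(XX^*)^q)^{1/(2q)}$, and Markov's inequality. For $C_0$ large, we obtain
$$\mathbb P\big(\|N_m\|>12^{-m}\big)\le n^2\big(144\Lambda_*\sqrt{24\theta M}\big)^M\le n^2e^{-M}\le e^{-18L}.$$

Let $\mathcal G\subset[\beta_-,\beta_+]$ be a deterministic grid that contains both endpoints and has logarithmic spacing at most $e^{-4L}$. It can be chosen with at most $e^{5L}$ points. With probability at least $1-m_0e^{-13L}\ge1-n^{-10}$,
$$\|N_m\|\le12^{-m}\quad\text{for all }m\text{ and all }\beta\in\mathcal G. \tag{13}$$
The rest of the proof is deterministic on this event.

**Step 2: an approximate solution.** For $\beta\in\mathcal G$, let $N=\sum_mN_m$ and $B_\beta=g_\beta(A+N)$. Then $\|N\|\le1/11$, so the spectrum of $A+N$ lies in $[-1,2/\tau]$. By (8), $B_\beta-A=N-\log(B_\beta/\beta)$. Hence (9) gives
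$$\|B_\beta-A\|\le5L,\qquad\frac{e^{-4}}nI\preceq B_\beta\preceq\frac2\tau I. \tag{14}$$

Using $p^{-1}P_\Omega X=X+W\circ X$, we compute the residual:
$$\begin{aligned}R_\beta&:=\log(B_\beta/\beta)+p^{-1}P_\Omega(B_\beta-A)-Z\\&=N-W\circ(A-B_\beta)-Z\\&=-W\circ\Big(\sum_{j\ge m_0}Q_j+(f-g)(A+N)\Big).\end{aligned}$$
By Lemma 3 and (13), for $j\ge1$,
$$\|Q_j\|\le\Lambda12^{-j}\sum_{k=1}^j3^k\binom{j-1}{k-1}\le\Lambda3^{-j}.$$
This absolute convergence also justifies the regrouping $A-f(A+N)=\sum_jQ_j$ used above. Since $|W_{ij}|\le1/p\le n$,
$$\|R_\beta\|_F\le n^{3/2}\big(2\Lambda3^{-m_0}+e^{-n/\tau}\big)\le e^{-4L}. \tag{15}$$

**Step 3: traces at the endpoints.** We claim that
$$\mathrm{Tr}\,B_{\beta_-}\le\mathrm{Tr}\,A\le\mathrm{Tr}\,B_{\beta_+}. \tag{16}$$
Let $a_i$ and $x_i$ be the ordered eigenvalues of $A$ and $B_\beta$. Weyl's inequality gives $|x_i+\log(x_i/\beta)-a_i|\le1$.

For $\beta=\beta_-$, each $i$ satisfies $x_i\le1/n$ or $x_i\le a_i-1$. If the first alternative holds for all $i$, then $\sum_ix_i\le1\le\mathrm{Tr}\,A$. Otherwise some $x_i$ is at most $a_i-1$, and every other $x_j$ is at most $a_j+1/n$. In both cases the first inequality in (16) holds.

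For $\beta=\beta_+$, (9) gives
$$x_i\ge\max\{a_i-5L,\ e^{-2}\beta\}\ge(a_i-6L)_++e^{-2}\beta.$$
Since $\sum_i\min\{a_i,1\}\le n\ell$,
$$\sum_i(x_i-a_i)\ge ne^{-2}\beta_+-\sum_i\min\{a_i,6L\}\ge(45e^{-2}-6)Ln\ell\ge0.$$

**Step 4: comparison.** Choose $\beta\in\mathcal G$ closest to $\widehat\beta$ on the logarithmic scale, and put $E=B_\beta-\widehat B$. Subtract (12) from the definition of $R_\beta$ and take the Frobenius inner product with $E$:
$$\langle\log B_\beta-\log\widehat B,E\rangle+p^{-1}\|P_\Omega E\|_F^2=\langle R_\beta,E\rangle+\log(\beta/\widehat\beta)\,\mathrm{Tr}\,E.$$
If $\widehat\beta\notin[\beta_-,\beta_+]$, the last term is nonpositive by (16). Otherwise it is at most $e^{-4L}\sqrt n\,\|E\|_F$.

Let $(x_i,u_i)$ and $(\widehat x_j,\widehat u_j)$ be the eigenpairs of $B_\beta$ and $\widehat B$. All these eigenvalues lie in $(0,2/\tau]$, so
$$\langle\log B_\beta-\log\widehat B,E\rangle=\sum_{i,j}\langle u_i,\widehat u_j\rangle^2(\log x_i-\log\widehat x_j)(x_i-\widehat x_j)\ge\frac\tau2\|E\|_F^2.$$
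Together with (15), this yields
$$\|E\|_F\le\frac2\tau(1+\sqrt n)e^{-4L}\le n^{-2}.$$
By (14), $\|\widehat B-A\|\le6L$ and $\widehat B\succeq I/(100n)$. Multiplying by $\tau$ proves the theorem. ∎

### A.5 Proof of Theorem 2

We use two priors. The first adapts the missed-row argument of [15], and the second is an application of Assouad's method.

**Hidden signs.** Take integers $s\ge2$ and $k\ge1$ with $p(s-1)\le1/2$ and $ks\le n/2$. Let
$$K=\mathrm{diag}\big(z_1z_1^\top,\dots,z_kz_k^\top,\mathbf 1\mathbf 1^\top\big),$$
where the $z_b\in\{\pm1\}^s$ are independent and uniform, and the last block has size $n-ks$. This normalized kernel has rank $k+1$ and satisfies $d(\tau)\le n/s$ for all $\tau$.

Call an index in one of the first $k$ blocks *isolated* if no off-diagonal entry of its row within that block is observed. This has probability $(1-p)^{s-1}\ge1/2$. Resample the signs of the isolated indices to obtain $z_b'$ and $\rho'$. Then $(\Omega,\rho')$ has the same law as $(\Omega,\rho)$, and the two matrices produce identical observations.

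Each off-diagonal entry of $z_bz_b^\top$ changes with probability at least $1/4$. The matrix $z_bz_b^\top-z_b'z_b'^\top$ has rank at most two and trace zero. Write its extreme eigenvalues as $\pm\lambda_b$, with $0\le\lambda_b\le s$. Its expected squared Frobenius norm is $2\mathbb E\lambda_b^2\ge s(s-1)$. Hence $\mathbb E\lambda_b^2\ge s^2/4$ and $\mathbb E\lambda_b\ge s/4$. By the triangle inequality, the Bayes risks satisfy
$$\mathbb E\|\widetilde\rho-\rho\|\ge\frac s{8n},\qquad\mathbb E\|\widetilde\rho-\rho\|_1\ge\frac{ks}{4n},\qquad\mathbb E\|\widetilde\rho-\rho\|_F^2\ge\frac{ks^2}{8n^2}. \tag{17}$$

Let $\bar\rho=(\rho+\rho')/2$. For every $\sigma\in\mathcal D_n$,
$$D(\rho\Vert\sigma)+D(\rho'\Vert\sigma)=D(\rho\Vert\bar\rho)+D(\rho'\Vert\bar\rho)+2D(\bar\rho\Vert\sigma).$$
The quantum Pinsker inequality, applied in each block, bounds each of the first two terms on the right from below by $\sum_b\frac sn\cdot\frac{\lambda_b^2}{2s^2}$. Thus $\mathbb E\,D(\rho\Vert\widetilde\rho)\ge ks/(8n)$.

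Now take
$$s=\min\{\lfloor n/2\rfloor,\lfloor1/(2p)\rfloor+1\},\qquad k=\min\{r-1,\lfloor n/(2s)\rfloor\}.$$
Then $s/n\ge c\min\{1,1/(np)\}$ and $ks/n\ge c\min\{1,r/(np)\}$. This proves item 3, and the case $r=2$ gives the noise-free term in item 1. With $k=\lfloor n/(2s)\rfloor$, (17) gives the Frobenius lower bound mentioned in Section 2.

**Noisy signs.** Let $\eta>0$ and put
$$a=\min\Big\{\frac12,\frac{\eta}{2\sqrt{np}}\Big\},\qquad K=(1-a)\mathbf 1\mathbf 1^\top+azz^\top.$$
Fix $\lceil n/4\rceil$ coordinates of $z$ at $+1$ and equally many at $-1$. The other coordinates, of which there are at least $n/4$, are independent uniform signs. The range of $K$ is spanned by the indicators of the two sign classes. Hence $K$ has rank two and $d(\tau)\le4$.

Flipping one sign changes the law of the observations by a Kullback–Leibler divergence of at most $2npa^2/\eta^2\le1/2$. The total variation distance is then at most $1/2$. Any guess of a random sign is therefore wrong with probability at least $1/4$.

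Let $u$ agree with $z$ on the fixed coordinates and vanish elsewhere. Then $Ku=a\|u\|^2z$ and $\|u\|^2\ge n/2$. Guess $z$ by the signs of $\widetilde\rho u$, and let $Q$ be the number of errors. We have $\mathbb EQ\ge n/16$ and
$$n\|\widetilde\rho-\rho\|\ge a\|u\|\sqrt Q\ge aQ/\sqrt2.$$
Consequently
$$\mathbb E\|\widetilde\rho-\rho\|\ge a/23, \tag{18}$$
which completes item 1.

For item 2, suppose that $np<\Delta/2$. The first prior with $k=1$ and $s=\lceil n/\Delta\rceil$ is admissible and has $d(\tau)\le\Delta$. By (17), its risk is at least $1/(8\Delta)\ge\tau/8$, a contradiction. Finally, (18) forces $a<\tau/2$, and so $np\ge\eta^2/\tau^2$. ∎

### A.6 Proof of Proposition 1

Let $G$ be the adjacency matrix of the observed off-diagonal pairs. For $np\ge\log n$, Theorem 5.2 of [21] gives $\|G-\mathbb EG\|\le C\sqrt{np}$ with probability at least $1-1/n$. On this event, $G\succeq-(C+1)\sqrt{np}\,I$. Take
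$$K=(1-a)I+a\mathbf 1\mathbf 1^\top,\qquad a=\frac1{(C+1)\sqrt{np}}.$$

Maximizing $S_2$ is equivalent to minimizing $\|\sigma-I/n\|_F$. We have $P_\Omega(\rho-I/n)=aG/n$. Among all symmetric $\sigma$ with $\|P_\Omega(\sigma-\rho)\|_F\le\zeta$, the minimizer is therefore $(I+taG)/n$ for some $t\in[0,1]$. This matrix lies in $\mathcal D_n$, so it equals $\rho_2$. Testing against $\mathbf 1/\sqrt n$ gives, for large $n$,
$$\|\rho-\rho_2\|\ge\frac an\Big((1-p)(n-1)-C\sqrt{np}\Big)\ge\frac a4.\qquad∎$$

### A.7 Proof of Theorem 3

Write $\widehat\rho=\widehat\rho_\tau$ and $\mu=\mu(\tau)$.

Since $\rho-\widehat\rho\preceq\rho$, the $i$-th largest eigenvalue of $\rho-\widehat\rho$ is at most $\min\{\lambda_i(\rho),6\tau L\}$. This matrix has trace zero, so its trace norm is twice the sum of its positive eigenvalues. Hence $\|\widehat\rho-\rho\|_1\le12L\mu$.

Let $x=\frac12\|\widehat\rho-\rho\|_1$, and let $h$ be the binary entropy function. Audenaert's inequality [22] states that $|S(\widehat\rho)-S(\rho)|\le x\log(n-1)+h(x)$. The right side is at most $x\log(en/x)$, which is increasing on $(0,1]$. We have $x\le\min\{1,6L\mu\}$, and this upper bound is at least $\tau$. Therefore
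$$|S(\widehat\rho)-S(\rho)|\le6L\mu(1+L)\le12L^2\mu,$$
which proves item 1.

The eigenvalue bound in Theorem 1 gives $\|\log\widehat\rho\|\le2L$. Item 2 follows from
$$D(\rho\Vert\widehat\rho)=S(\widehat\rho)-S(\rho)+\mathrm{Tr}\big((\widehat\rho-\rho)\log\widehat\rho\big)\le12L^2\mu+24L^2\mu.$$

For item 3, note that by (3) the matrix $\log\widehat\rho-\nu I$ is supported on $\Omega$. The log loss of $\widehat\rho$ is thus the same against every feasible completion, which is the equalizer property used in [1]. Hence
$$S(\rho^\star)\le-\mathrm{Tr}(\rho^\star\log\widehat\rho)=-\mathrm{Tr}(\rho\log\widehat\rho)=S(\rho)+D(\rho\Vert\widehat\rho).$$
Together with item 2, this gives the second inequality in item 3.

For the first inequality, let $\rho_t=(1-t)\rho^\star+t\rho$ with $t\in(0,1)$. This matrix is feasible, so
$$S(\rho^\star)\ge S(\rho_t)=(1-t)S(\rho^\star)+tS(\rho)+(1-t)D(\rho^\star\Vert\rho_t)+tD(\rho\Vert\rho_t).$$
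It follows that $D(\rho\Vert\rho_t)\le S(\rho^\star)-S(\rho)$. Letting $t\to0$ and using the lower semicontinuity of relative entropy completes the proof. ∎
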